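# A doubly logarithmic limit on Monte Carlo averaging in stochastic binary neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with $n$ independent stochastic binary weights are often trained through a continuous surrogate, then evaluated by averaging $K$ sampled networks. We determine how much this averaging can achieve when binary outputs are combined by majority vote. For every architecture, the number of arbitrary labels that can be stored is at most $(2+o(1))\log_2\ln K$ per weight as $K\to\infty$, uniformly in $n$. The constant improves to $1$ when $K\ge n^{\epsilon}$ for a fixed $\epsilon>0$. A purpose-built network attains the constant $1$ whenever $K\le e^n$. Counting arguments give only $O(\log K)$. We then construct inputs on which the deterministic surrogate of a wide network with $L$ hidden layers fits every labelling. For random labels on these inputs, the stochastic binary network needs a number of samples at least doubly exponential in $L$ to beat chance by a fixed amount, whatever its means and biases.

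## 1 Introduction

Binary weights make a neural network cheap to store and run, but leave no gradient to follow. One remedy is to make the weights independent random signs and train their means through a differentiable surrogate (Soudry et al., 2014; Baldassi et al., 2018; Shayer et al., 2018). The trained means are real numbers, and one must still obtain a binary predictor from them.

Stamatescu et al. (2020) studied how to initialise such surrogates so that they train at large depth. In their experiments the binary networks performed worse than the surrogate, increasingly so with depth. The gap narrowed when the number of Monte Carlo samples rose from 5 to 100. We ask how far this remedy can be taken, given ideal initialisation and ideal training.

A deterministic network with $n$ binary weights stores at most $n$ arbitrary labels. For stochastic networks, the relevant earlier bounds are of three kinds.

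First, a distribution over weights is a random access code (Ambainis et al., 1999; Nayak, 1999). If the weights may be correlated and $n$ is large, these codes store order $K$ labels per weight using $K$ samples. If the weights are independent, the samples are summarised by $n$ counts between $0$ and $K$, which gives a bound of $O(\log K)$ labels per weight. Covering the parameter space also gives a logarithmic bound, as in Aslyamov & Esposito (2026) for physical stochastic classifiers.

Second, the mean output is a polynomial of degree at most $n$ in the means. The theorem of Warren (1968) therefore allows at most $(1+o(1))\log_2 n$ labels per weight for any $K$.

Third, Buhovsky et al. (2023) bound the number of zeros of an analytic map that can be resolved at precision $\gamma$ by a power of $\log(1/\gamma)$. Their bounds involve dimension-dependent constants and the maximum modulus on a complex ball. For a network that modulus can be exponential in $n$, so they do not improve on Warren's bound here.

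This paper makes three contributions. The first is an upper bound exponentially smaller than $\log K$. Its proof uses auxiliary polynomials and a Schwarz lemma, a method from transcendence theory (Bombieri, 1970). The version we prove replaces the maximum modulus by a Gaussian average, which for a stochastic binary network is bounded independently of $n$. The second contribution is a matching construction. The third is a separation between the deterministic surrogate and its binary counterparts. The key results are:

- A majority of $K$ samples stores at most $(2+o(1))\log_2\ln K$ labels per weight, for every architecture and size.
- For $n^\epsilon\le K\le e^n$, the optimum over all architectures is $(1+o(1))\log_2\ln K$ labels per weight.
- On suitable inputs, a wide surrogate with $L$ hidden layers fits every labelling. On random labels, the best $K$-sample binary network of the same architecture has expected accuracy $\frac12+O\big(\sqrt{\ln(L\ln 16K)/L}\big)$.

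**Paper outline:** Section 2 defines the networks and their evaluation. Section 3 derives the capacity bounds. Section 4 applies them to training accuracy, and Section 5 discusses their scope. The Schwarz lemma and the two constructions are proved in the appendices. Throughout, $C$ denotes an absolute constant whose value may change.

## 2 Binary neural networks and their evaluation

### 2.1 Stochastic binary neural networks

The weights $S_1,\dots,S_n\in\{\pm1\}$ are independent, with trainable means $M\in[-1,1]^n$. There are $P$ inputs, and we write $\alpha=P/n$. On input $\mu$ the network returns a random sign, whose conditional mean given the weights is $g_\mu(S)\in[-1,1]$.

The functions $g_\mu$ are arbitrary, but are fixed before the labels are chosen. This covers any depth and connectivity, with continuous, binary or noisy hidden neurons. Trainable biases are treated in Section 4.2.

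The mean output
$$f_\mu(M)=\mathbb E\,g_\mu(S)$$
is the multilinear extension of $g_\mu$. Each derivative $\partial_jf_\mu$ is also the multilinear extension of a function with values in $[-1,1]$. In particular, $f_\mu$ is 1-Lipschitz for the $\ell^1$ norm on the cube.

**Definition 1:** *For $0<\gamma\le1$, let $Y_\gamma$ be the set of labellings $y\in\{\pm1\}^P$ for which some $M$ satisfies $y_\mu f_\mu(M)\ge\gamma$ for all $\mu$.*

### 2.2 Monte Carlo evaluation

Let $K$ be odd. We run the network $K$ times independently and return the sign of the average output, which is the majority vote.

A single output has the law of $\operatorname{sign}(f_\mu-U)$, with $U$ uniform on $[-1,1]$. The vote therefore has the law of $\operatorname{sign}(f_\mu-\tau)$, where $\tau$ is the median of $K$ such variables. The density of $\tau$ is symmetric and at most $K/2$. The expected training accuracy is
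$$\operatorname{acc}_K(M,y)=\frac12+\frac1{2P}\sum_\mu y_\mu\,\mathbb E_\tau\operatorname{sign}(f_\mu(M)-\tau).\tag{1}$$

**Definition 2:** *The capacity $\alpha_K(n)$ is the largest $P/n$ for which some network has the following property: for every labelling there are means that make each of the $P$ votes correct with probability at least $2/3$.*

By the density bound, such a vote requires a margin $y_\mu f_\mu\ge1/(3K)$. By Hoeffding's inequality, a margin $2/\sqrt K$ suffices.

### 2.3 The deterministic surrogate

Consider a fully connected network of sign neurons with $N_0$ real inputs, $L$ hidden layers of width $N$, and one output. Its deterministic surrogate (Stamatescu et al., 2020, Section 3.2), with rescaled biases, is
$$\bar x_i^\ell=\varphi\left(\frac{\sum_jM^\ell_{ij}\bar x_j^{\ell-1}+b_i^\ell}{\sqrt{\Sigma_i^\ell}}\right),\qquad \Sigma_i^\ell=\sum_j\left[1-(M^\ell_{ij}\bar x^{\ell-1}_j)^2\right].\tag{2}$$
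In the first layer, $\bar x^0=x$ and $\Sigma_i^1=\sum_j[1-(M^1_{ij})^2]x_j^2$. We allow either $\varphi(h)=\operatorname{erf}(h/\sqrt2)$ or $\varphi=\tanh$.

## 3 Capacity theory for stochastic binary networks

### 3.1 Complex perturbations of the means

**Lemma 1:** *Let $f$ be the multilinear extension of $g:\{\pm1\}^n\to[-1,1]$, and let $M\in[-1,1]^n$. Let $\zeta_j$ be independent centred complex variables with $\mathbb E|\zeta_j|^2\le\rho(1-M_j^2)$, where $\rho\le1$. Then*
$$\mathbb E|f(M+\zeta)|^2\le1,\qquad \mathbb E|f(M+\zeta)-f(M)|^2\le\rho.$$

*Proof:* The terms of the Taylor expansion at $M$ are orthogonal, so
$$\mathbb E|f(M+\zeta)|^2=\sum_{A\subseteq\{1,\dots,n\}}(\partial_Af(M))^2\prod_{j\in A}\mathbb E|\zeta_j|^2.$$
For $\zeta=S-M$ the variances are $1-M_j^2$, and the sum is $\mathbb Eg(S)^2\le1$. Both bounds follow by comparing terms, omitting $A=\emptyset$ for the second. ∎

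The permitted perturbation shrinks as a mean approaches $\pm1$, so we divide the cube into boxes. For $0<\delta\le1/4$, a *$\delta$-box* is a product of $n$ sides, each of the form
$$\{\pm1\}\text{ (one sign only)},\qquad\pm[0,\tfrac12],\qquad\text{or}\qquad\pm[1-r,1-r^2]\ \text{ with } r=2^{-2^i}>\delta,\ i=0,1,\dots$$
There are at most $(C\ln\ln(4/\delta))^n$ boxes, and they cover $([-1+\delta,1-\delta]\cup\{-1,1\})^n$. Every side $I$ satisfies $\operatorname{length}(I)^2\le1-t^2$ for all $t\in I$.

On a box with $d$ sides of positive length, rescale these sides to obtain coordinates $z\in[0,1]^d$. Polynomials in $M$ become polynomials on $\mathbb C^d$, which we denote by the same letters. Let $\xi$ have independent circular complex Gaussian coordinates with $\mathbb E|\xi_j|^2=1$. For $f$ as in Lemma 1,
$$\mathbb E|f(z+\xi)|^2\le1\qquad\text{for all }z\in[0,1]^d.\tag{3}$$

The next lemma turns such an average into a pointwise bound. A polynomial *vanishes to order $m$* at a point if all its derivatives of order less than $m$ vanish there.

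**Lemma 2 (Schwarz lemma):** *For every $d\ge1$ and $h\ge1$ there is a set $Z\subset\mathbb C^d$ with $|Z|\le(Ch)^d$ and the following property. If a nonzero polynomial $F$ vanishes to order $m$ at each point of $Z$, then*
$$\ln|F(z)|\le\mathbb E\ln|F(z+\xi)|-hm\qquad\text{for all }z\in[0,1]^d.$$

The proof is in Appendix A. We also use the following count. For $\alpha\ge1$, the number of ways to choose at most $kn$ inputs and label them is
$$\sum_{i\le kn}\binom Pi2^i\le(2\alpha)^{kn}(1+1/\alpha)^P\le\big(e(2\alpha)^k\big)^n.\tag{4}$$

### 3.2 Upper bound: networks of any size

**Claim 1:** *Let $\alpha\ge1$ and $\Lambda=\ln(16\alpha/\gamma)$. Every network satisfies*
$$|Y_\gamma|\le\big(C\alpha^3\Lambda^2\ln\Lambda\big)^n.$$

*Proof:* **Rounding.** Set $\delta=\gamma^2/(4\alpha)$, and let $M$ realise $y\in Y_\gamma$. Whenever $1-\delta<|M_j|<1$, round $|M_j|$ independently to $1-\delta$ or $1$, preserving its mean and keeping the sign of $M_j$. The variance is at most $\delta(1-|M_j|)\le\delta(1-M_j^2)$.

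By Lemma 1, each $f_\mu$ moves by more than $\gamma/2$ with probability at most $1/\alpha$. Hence some point $z_y$ of some $\delta$-box realises $y$ with margin $\gamma/2$, except on a set $T$ of at most $n$ inputs.

Group the labellings by the box, the set $T$ and the labels on $T$. By (4) there are at most $(C\alpha\ln\Lambda)^n$ groups. Fix a group $Y$. If its box is a point then $|Y|=1$, so assume $d\ge1$.

**A matrix of low rank.** For $A\subseteq T^c$ put $F_A=\prod_{\mu\in A}f_\mu$. The vector $v_y=(F_A(z_y))_A$ has entries of modulus at least $(\gamma/2)^P$, with signs
$$H_{y,A}=\prod_{\mu\in A}y_\mu.$$
Take $Z$ from Lemma 2 with $h=\alpha\Lambda$. Let $\mathcal V$ be the space of real vectors $c$ for which $F_c=\sum_Ac_AF_A$ vanishes to order $n$ on $Z$. Its codimension $R$ satisfies
$$R\le2|Z|\binom{n-1+d}{d}\le(C\alpha\Lambda)^n.$$

For a unit vector $c\in\mathcal V$, Cauchy–Schwarz gives $|F_c|^2\le\prod_\mu(1+|f_\mu|^2)$. By (3) and concavity of the logarithm, $\mathbb E\ln|F_c(z_y+\xi)|\le\frac P2\ln2$. Lemma 2 now yields
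$$|\langle c,v_y\rangle|=|F_c(z_y)|\le2^{P/2}e^{-P\Lambda}<(\gamma/2)^P.$$
Thus the projection of $v_y$ on $\mathcal V$ is too short to change the sign of any entry. The projections on $\mathcal V^\perp$ form a matrix of rank at most $R$ with sign pattern $H$.

**Conclusion.** Forster (2002) proved that a real matrix with sign pattern $H\in\{\pm1\}^{a\times b}$ has rank at least $\sqrt{ab}/\|H\|_{\rm op}$. Our rows are distinct characters, hence orthogonal, so $\|H\|_{\rm op}=\sqrt b$. It follows that $|Y|\le R^2$. Multiplying by the number of groups proves the claim. ∎

### 3.3 Upper bound: the sharp constant

The square in Claim 1 can be removed if the logarithm is allowed to depend on the size of the network.

**Claim 2:** *Let $\alpha\ge1$ and $\Lambda'=\ln(16P/\gamma)$. Every network satisfies*
$$|Y_\gamma|\le\big(C\alpha^2\Lambda'\ln\Lambda'\big)^n.$$

*Proof:* Set
$$\delta=\frac{\gamma}{4n},\qquad\eta=\frac{\gamma^2}{1000nP^2},\qquad\kappa=\frac{2n}{\eta^2}.$$

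**Thresholds.** We first find $\tau_\mu\in[\gamma/4,\gamma/2]$ such that, at every $M$, fewer than $2n$ inputs satisfy $\big||f_\mu(M)|-\tau_\mu\big|\le\eta$.

Choose the thresholds independently and uniformly. The cube has an $\eta$-net in $\ell^1$ of size at most $(2n/\eta)^n$. A failure at $M$ implies a failure with tolerance $2\eta$ at a net point. Its probability is therefore at most
$$(2n/\eta)^nP^{2n}(16\eta/\gamma)^{2n}=(0.512)^n<1.$$

**Tilted losses.** For $y\in Y_\gamma$ define the continuously differentiable loss
$$\mathcal L_y(M)=\sum_\mu\big(\tau_\mu-y_\mu f_\mu(M)\big)_+^2+\sum_j\big(|M_j|-1+2\delta\big)_+^2.$$
Clipping a realisation of $y$ to $[-1+2\delta,1-2\delta]^n$ costs at most $\gamma/2$ in margin. Hence $\mathcal L_y$ has a zero in the cube.

For any $v\in[-1,1]^n$, choose a minimiser $M=M(y,v)$ of $\kappa\mathcal L_y(M)-v\cdot M$ on the cube. Comparison with that zero gives $\mathcal L_y(M)\le2n/\kappa=\eta^2$. Consequently $|M_j|\le1-\delta$ for all $j$, and $M$ lies in the compact set
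$$\mathcal C_y=\{M\in[-1,1]^n:\ y_\mu f_\mu(M)\ge\gamma/8\text{ for all }\mu\}.$$
The minimiser is interior, so $\kappa\nabla\mathcal L_y(M)=v$. By the choice of thresholds, fewer than $2n$ terms of the first sum are nonzero there.

The *type* $\theta$ of the minimiser records the set $T$ of these terms and their labels. It also records the set $J$ of nonzero terms in the second sum, the signs $\sigma_j$ of $M_j$ for $j\in J$, and a $\delta$-box containing $M$. This box has $d=n$. By (4), the set $\Theta$ of types has size at most $(C\alpha^2\ln\Lambda')^n$.

Each type defines a polynomial map
$$G_\theta=\kappa\nabla_M\Big[\sum_{\mu\in T}(\tau_\mu-y_\mu f_\mu)^2+\sum_{j\in J}(\sigma_jM_j-1+2\delta)^2\Big].$$
If $M(y,v)$ has type $\theta$, then $G_\theta(M(y,v))=v$. Apply (3) to $f_\mu$, $\partial_jf_\mu$ and $M_j$, in the coordinates of the box of $\theta$. Cauchy–Schwarz gives
$$\mathbb E\|G_\theta(z+\xi)\|_1\le10\kappa n^2\qquad(z\in[0,1]^n).\tag{5}$$

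**Auxiliary polynomials.** The sets $\mathcal C_y$ are disjoint. By Weierstrass approximation, there are polynomials $e_y$ such that, for every $y$,
$$\sum_{y'\in Y_\gamma}\big|e_{y'}-\mathbf 1_{y'=y}\big|\le\tfrac12\quad\text{on }\mathcal C_y.\tag{6}$$
Take $Z$ from Lemma 2 with $h=1+\ln(1+20\kappa n^2)\le C\Lambda'$. Suppose for a contradiction that $|Y_\gamma|>|\Theta||Z|$.

For any $m\ge1$, we seek complex polynomials $q_y$ in $n$ variables, of degree at most $m$, such that every
$$F_\theta=\sum_{y\in Y_\gamma}e_y\cdot(q_y\circ G_\theta),\qquad\theta\in\Theta,$$
vanishes to order $m$ on $Z$ in the coordinates of its box. There are $|Y_\gamma|\binom{m+n}n$ unknowns and $|\Theta||Z|\binom{m-1+n}n$ homogeneous linear equations. So a nonzero solution exists.

Normalise it so that $\max_y\max_{v\in[-1,1]^n}|q_y(v)|=1$, and let $(y,v)$ attain the maximum. Let $\theta$ and $z$ be the type and box coordinates of $M(y,v)$. Since $G_\theta(z)=v$, equation (6) gives $|F_\theta(z)|\ge1/2$.

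Now expand each $q_{y'}$ in products of Chebyshev polynomials. There are at most $(m+1)^n$ coefficients, each of modulus at most $2^n$. The Chebyshev polynomial of degree $k$ is bounded by $(1+2|t|)^k$ on $\mathbb C$. Therefore
$$|q_{y'}(w)|\le(2m+2)^n(1+2\|w\|_1)^m\qquad(w\in\mathbb C^n).$$
By (5) and concavity,
$$\mathbb E\ln|F_\theta(z+\xi)|\le(h-1)m+n\ln(2m+2)+B.$$
Here $B$ is the maximum of $\ln\mathbb E\sum_{y'}|e_{y'}(z+\xi)|$ over the boxes and $z\in[0,1]^n$, which does not depend on $m$. Lemma 2 gives
$$-\ln2\le-m+n\ln(2m+2)+B,$$
which is false for large $m$. Thus $|Y_\gamma|\le|\Theta||Z|$. ∎

### 3.4 A matching construction

**Claim 3:** *If $x=\min\{n,\ln(1/\gamma)\}$ exceeds an absolute constant, there is a network with $Y_\gamma=\{\pm1\}^P$ and $\alpha\ge\log_2x-C\ln\ln x$.*

The obstacle is that the mean output is affine in each $M_j$, whereas reading the digits of $M_j$ calls for a nonlinear function of it. We fix the multiset of means in a block of weights. Any function of $M_j$ then has an unbiased estimate from one sample of the *other* weights in the block. Appendix B gives the proof.

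**Claim 4:** *As $K\to\infty$, uniformly in $n$,*
$$\alpha_K(n)\le(2+o(1))\log_2\ln K,\qquad\alpha_K(n)\le(1+o(1))\log_2\ln(nK).$$
*If $K\le e^n$, then also $\alpha_K(n)\ge(1-o(1))\log_2\ln K$. In particular, for fixed $\epsilon>0$ and $n^\epsilon\le K\le e^n$,*
$$\alpha_K(n)=(1+o(1))\log_2\ln K.$$

*Proof:* For the upper bounds we may assume $\alpha\ge1$. Put $\gamma=1/(3K)$ and $|Y_\gamma|=2^{\alpha n}$ in Claims 1 and 2, and take logarithms. Claim 1 gives
$$\alpha\le2\log_2\ln K+O(\ln2\alpha+\ln\ln\ln K).$$
Claim 2 gives the same inequality with $nK$ in place of $K$ and without the leading factor $2$. The terms in $\ln 2\alpha$ are of lower order. For the lower bound, use Claim 3 with $\gamma=2/\sqrt K$. ∎

## 4 Training performance of the surrogate and its binary counterparts

### 4.1 Accuracy on random labels

Far above capacity, the network does little better than guessing.

**Claim 5:** *For every network with $\alpha\ge1$, every odd $K$, and uniformly random labels,*
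$$\mathbb E_y\sup_M\operatorname{acc}_K(M,y)\le\frac12+C\sqrt{\frac{\ln(\alpha\ln16K)}{\alpha}}.$$

*Proof:* Put $\gamma=1/(2K\alpha^2)$. Define $\sigma_\mu(M,\tau)=\operatorname{sign}(f_\mu(M)-\tau)$ if $|f_\mu(M)-\tau|\ge2\gamma$, and $\sigma_\mu=0$ otherwise. If this vector has more than $n$ zeros, replace it by the zero vector.

For fixed $M$, each coordinate is initially zero with probability at most $\alpha^{-2}$ over $\tau$. By Markov's inequality, the replacement has probability at most $1/\alpha$. Equation (1) gives
$$\sup_M\operatorname{acc}_K(M,y)\le\frac12+\frac1\alpha+\frac1{2P}\mathbb E_\tau\max_M\langle y,\sigma(M,\tau)\rangle.$$

Fix $\tau$ and a set $T$ of at most $n$ zero coordinates. Apply Claim 1 to the functions $(g_\mu-\tau)/2$ for $\mu\notin T$, and the constant $1$ for $\mu\in T$. Summing over $T$ with (4), the number $\mathcal N$ of values of $\sigma(\cdot,\tau)$ satisfies $\ln\mathcal N\le Cn\ln(\alpha\ln16K)$. The standard bound for a maximum of sub-Gaussian variables gives $\mathbb E_y\max_M\langle y,\sigma\rangle\le\sqrt{2P\ln\mathcal N}$, which proves the claim. ∎

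### 4.2 A gap that grows with depth

**Claim 6:** *Let $L\ge4$, let $N$ exceed an absolute constant, and put $N_0=N(L+1)$. There are $P=N(N-1)L(L-2)$ inputs in $\mathbb R^{N_0}$ with the following properties.*

*(i) For every labelling, some means and biases make the surrogate (2) satisfy $y_\mu\bar x^{L+1}\ge0.9$ on every input.*

*(ii) For every odd $K$, the stochastic binary network of the same architecture satisfies*
$$\mathbb E_y\sup_{M,b}\operatorname{acc}_K\le\frac12+C\sqrt{\frac{\ln(L\ln16K)}{L}}.$$

*Proof:* Part (i) is the construction in Appendix C.

For (ii), the network has $n=2N^2L+N$ weights. Fix the convention $\operatorname{sign}(0)=1$. A bias matters only through its position among the possible weighted sums entering its neuron. It thus has at most $P2^{N_0}+1$ inequivalent values in the first layer, and $N+2$ in later layers. All the biases can be described by
$$N(N_0+\log_2P+2)+NL\lceil\log_2(N+2)\rceil\le n$$
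bits when $N$ is large.

Regard these bits as $n$ further weights, with means $\pm1$. The result is a network in the sense of Section 2.1, with $L/10\le P/(2n)\le L$. Claim 5 applies when $L\ge10$. For smaller $L$ the bound holds by enlarging $C$. ∎

An expected accuracy of $\frac12+\epsilon$ therefore requires
$$\ln\ln16K\ge\epsilon^2L/C-\ln L.$$
This remains true if the binary network is retrained directly, without the surrogate.

## 5 Discussion

Sampling does let a binary weight store more than one label. In the range $n^\epsilon\le K\le e^n$, however, storing $\alpha$ labels per weight takes $K=\exp(2^{(1+o(1))\alpha})$ samples even with the best architecture. The improvement that Stamatescu et al. (2020) observed with more samples cannot become a general guarantee at a practical cost. No initialisation changes this, since the bounds hold for all means.

Both independence and majority voting are needed. Correlated weights reach order $K$ labels per weight through random access codes. Independent weights reach order $\log K$ if the $K$ outputs may be decoded arbitrarily: the network returns $S_j$, and the decoder estimates $M_j$. For bounded real outputs, such as class probabilities, Claims 1–3 apply as statements about the margin of the mean output.

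The two constructions are worst cases. The network of Claim 3 is purpose-built, and we do not show that a fully connected sign network attains its capacity. The inputs and means of Claim 6 lie outside the regime in which the surrogate's Gaussian and independence assumptions hold, and we do not claim that gradient descent finds them. Finally, when $K$ grows much more slowly than any power of $n$, our bounds in general leave the leading constant between $1$ and $2$.

## A Derivation of the Schwarz lemma

Write $p_s(x)=(\pi s)^{-d}e^{-|x|^2/s}$ for the density of $\sqrt s\,\xi$ on $\mathbb C^d=\mathbb R^{2d}$. Set
$$t=\frac1{36h},\qquad a=\frac12-t,\qquad t'=2at\ge\frac t2,\qquad V=\frac{(\pi t')^d}2.$$

### A.1 Choice of the points

We use a lattice on which Gaussian sums are nearly constant, as in Micciancio & Regev (2007). The mean value theorem of Siegel (1945) states that, in real dimension at least two and for continuous integrable $\psi\ge0$, the average of $\sum_{\omega\ne0}\psi(\omega)$ over lattices of covolume $1/V$ equals $V\int\psi$.

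Take $\psi$ to be the Fourier transform $\hat p_{t'}(\omega)=e^{-\pi^2t'|\omega|^2}$. Then $V\int\psi=1/2$, so some lattice has sum at most $1/2$. Let $\Gamma$ be its dual. Poisson summation gives
$$\frac12\le V\sum_{w\in\Gamma}p_s(w-x)\le\frac32\qquad\text{for all }x\text{ and all }s\ge t'.\tag{7}$$

Let $Z=\{w\in\Gamma:|w|\le3\sqrt d\}$. Taking $s=1$ and $x=0$ in (7) shows that $|Z|\le3(e^9/t')^d\le(Ch)^d$.

Fix $z\in[0,1]^d$ and put $\lambda_w=Vp_a(w-z)$. For $w\in\Gamma\setminus Z$ we have $|w-z|\ge2\sqrt d$, and hence
$$\frac{p_a(w-z)}{p_{2a}(w-z)}\le(2e^{-4})^d\le\frac16.$$
By (7), these points have total weight at most $1/4$. Therefore
$$\sum_{w\in Z}\lambda_w\ge\frac14.\tag{8}$$

Completing the square gives $p_a(w-z)p_t(x-w)=p_{1/2}(x-z)\,p_{t'}(w-2tz-2ax)$. Another application of (7) yields
$$\sum_{w\in Z}\lambda_wp_t(x-w)\le\frac32p_{1/2}(x-z)\qquad\text{for all }x.\tag{9}$$

### A.2 Counting zeros

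Let $U(x,s)=\mathbb E\ln|F(x+\sqrt s\,\xi)|$. Since $\xi$ is invariant under multiplication by a phase, Jensen's formula on complex lines gives
$$s\,\partial_sU(x,s)=\tfrac12\,\mathbb E\,\#\{\zeta\in\mathbb C:\ |\zeta|\le\sqrt s,\ F(x+\zeta\xi)=0\},$$
with zeros counted by multiplicity. This quantity is nonnegative and nondecreasing in $s$. It is at least $m/2$ when $x\in Z$. The same formula gives $U(x,s)\ge\ln|F(x)|$.

The function $\ln|F|$ is subharmonic, so $\nu=\frac14\Delta\ln|F|$ is a positive measure. It is tempered because $F$ is a polynomial. The heat equation gives $\partial_sU(\cdot,s)=p_s*\nu$. Integrating (9) against $\nu$ and using (8), we obtain
$$\frac32\,\partial_sU(z,\tfrac12)\ge\sum_{w\in Z}\lambda_w\,\partial_sU(w,t)\ge\frac m{8t}.$$
Hence $s\,\partial_sU(z,s)\ge m/(24t)$ for $s\ge1/2$, and
$$U(z,1)-\ln|F(z)|\ge U(z,1)-U(z,\tfrac12)\ge\frac{m\ln2}{24t}\ge hm.$$
This proves Lemma 2. ∎

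## B Construction of a network near capacity

Fix an integer $b\ge2$, and set $q=2^b$, $k=qb^3$ and $r=b^3+2b^2$.

### B.1 Reading one mean from the other weights

Let $a_i=-1+2i/q$ for $0\le i<q$, and $Q(t)=\prod_i(t-a_i)$. Then
$$|Q'(a_i)|=(2/q)^{q-1}\,i!\,(q-1-i)!\ge q!/q^q\ge e^{-q}.$$
Consider $qr$ weights whose means take each value $a_i$ exactly $r$ times. By independence,
$$\mathbb E\prod_{l\ne j}(t-S_l)=\frac{Q(t)^r}{t-M_j}.$$
Expand the right side in powers of $t-a_i$. The coefficient of $(t-a_i)^{r-1}$ is $Q'(a_i)^r$ if $M_j=a_i$, and zero otherwise.

Let $\chi_{j,i}(S)$ be the corresponding coefficient of $\prod_{l\ne j}(t-S_l)$, divided by $Q'(a_i)^r$. Since $|a_i-S_l|\le2$,
$$\mathbb E\chi_{j,i}(S)=\mathbf 1_{M_j=a_i},\qquad\sum_i|\chi_{j,i}(S)|\le q(3e)^{qr}\le e^{3qr}.\tag{10}$$

### B.2 Storing the labels

View $kb$ labels as a string $u\in\mathbb Z_q^k$. In the spirit of Knuth (1986), we balance the string with a mask and store the index of the mask.

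Call $w\in\mathbb Z_q^k$ *good* for $u$ if no symbol occurs more than $r$ times in $u+w$. By the Chernoff bound, a uniform mask fails with probability at most $qe^{-4b/3}<1/2$. There are $2^{kb}$ strings, so some list of $kb$ masks contains a good mask for every string. Fix such a list.

To store $u$, encode the index of a good mask $w$ in $\lceil\log_2kb\rceil$ extra weights with means $\pm1$. Put $M_j=a_{u_j+w_j}$ for $j\le k$. Choose the remaining $qr-k$ means so that each $a_i$ occurs exactly $r$ times.

For the input that asks for bit $e$ of $u_j$, the network reads $w$ from the index weights, with any default for unused indices, and uses
$$g_{j,e}(S)=e^{-3qr}\sum_{i\in\mathbb Z_q}\operatorname{bit}_e(i-w_j)\,\chi_{j,i}(S).$$
Here bits take the values $\pm1$. By (10), $|g_{j,e}|\le1$, and its mean is $e^{-3qr}$ times the required label.

The block uses $n_b=qr+\lceil\log_2kb\rceil\le k(1+3/b)$ weights, so it stores at least $b-3$ labels per weight. Choose the largest $b$ with $3bn_b\le x$. Then $b\ge\log_2x-C\ln\ln x$, and the margin is at least $e^{-x}\ge\gamma$. Using $\lfloor n/n_b\rfloor$ disjoint blocks stores at least $(n-n_b)(b-3)\ge n(b-4)$ labels. This proves Claim 3. ∎

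## C Construction for the deterministic surrogate

We adapt bit extraction (Koiran & Sontag, 1997; Bartlett et al., 1998) to bounded means and the normalisation in (2). All unspecified means and biases are zero.

### C.1 Memory and control

The first layer has $N-1$ memory neurons and one control neuron. The input has $NL$ address coordinates and $N$ gate coordinates.

The means on the gate coordinates form the invertible sign matrix $B=2I-\mathbf 1\mathbf 1^\top$, so they contribute no variance. On the input $(e_j,B^{-1}t)$, where $e_j$ is a standard basis vector, neuron $i$ outputs
$$\varphi\left(\frac{M_{ij}+t_i}{\sqrt{1-M_{ij}^2}}\right).$$

To select memory neuron $i$, set $t_i=0$ and set $t_{i'}=R$ for the other memory neurons. We first work in the limit $R\to\infty$, where those neurons output $1$. The selected neuron outputs a value $u$, which can be set anywhere in $(-1,1)$ through $M_{ij}$. The control neuron has zero address means, and outputs $u'=\varphi(t_N)$.

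Later layers use blocks of $k=\lfloor N/6\rfloor$ identical neurons. Every neuron in these layers will have at least one zero incoming mean, so $1\le\Sigma_i^\ell\le N$.

In layer 2, one block has mean $1$ on all memory neurons and bias $-(N-2)$, so its numerator is $u$. In layer 3, one block has mean $1$ on that block. Its output is continuous in $u$, has the sign of $u$, and has modulus at least
$$\varphi\big(k\,\varphi(|u|/\sqrt N)/\sqrt N\big).$$
At $|u|=1/2$ this tends to $\varphi(\varphi'(0)/12)>0$ as $N\to\infty$. So, for large $N$, the output covers a fixed interval $[-\epsilon_0,\epsilon_0]$ as $u$ ranges over $[-\frac12,\frac12]$.

Let $s_3$ be this output divided by $\epsilon_0$. Two further blocks, without the bias, turn $u'$ into $c_3$ in the same way. Set $o_3=-1$, a constant supplied through the next bias.

### C.2 Extracting one bit per layer

Let $\lambda$ be an affine function of the block outputs in a layer, with coefficients bounded independently of $N$. Give each neuron of a block with coefficient $w$ the outgoing mean $w\sqrt N/k$, and take the bias to be $\sqrt N$ times the constant term. These means lie in $[-1,1]$ for large $N$.

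The receiving neuron outputs $\varphi(\rho\lambda)$, where $\rho=\sqrt{N/\Sigma}\ge1$. The factor $\rho$ is continuous and depends only on blocks with nonzero coefficients. Denote this output by $[\lambda]$.

Fix $A$ with $\varphi(A/10)\ge0.95$. Five blocks per layer implement
$$\begin{aligned}
s_{\ell+1}&=[A(s_\ell+\tfrac12)]-[A(s_\ell-\tfrac12)]-1,\\
c_{\ell+1}&=[A(c_\ell+\tfrac12)]-[A(c_\ell-\tfrac12)]-1,\\
o_{\ell+1}&=[A(o_\ell+s_\ell+c_\ell+\tfrac12)].
\end{aligned}$$
The output neuron computes $o_{L+1}$. Each $s_\ell$ is a continuous function of $u$ alone, and each $c_\ell$ of $u'$ alone.

Put $I_\pm=\pm[0.4,0.6]$. If $|s_\ell|=0.4$ then $s_{\ell+1}\ge0.9$, and if $|s_\ell|=0.6$ then $s_{\ell+1}\le-0.9$. So if $s_\ell$ maps an interval of values of $u$ onto $I_+$ or $I_-$, then $s_{\ell+1}$ maps suitable subintervals onto each of $I_+$ and $I_-$. By induction, $u$ can be chosen so that $s_3,\dots,s_L$ visit these two intervals in any prescribed order. The same holds for $u'$ and $c_3,\dots,c_L$.

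Along such sequences $o_\ell$ acts as a latch:

- If $o_\ell\ge0.95$, or if $s_\ell,c_\ell\in I_+$, then $o_\ell+s_\ell+c_\ell+\frac12\ge\frac14$, so $o_{\ell+1}\ge0.95$.
- If $o_\ell\le-0.95$ and at least one of $s_\ell,c_\ell$ lies in $I_-$, the sum is at most $-\frac14$, so $o_{\ell+1}\le-0.95$.

Index the inputs by $(i,j,r)$ with $i\le N-1$, $j\le NL$ and $3\le r\le L$. This input selects neuron $i$ and address $j$. It sets $u'$ so that $c_r\in I_+$ and every other $c_\ell\in I_-$.

Given a labelling, choose $M_{ij}$ so that $s_r\in I_{y_{ijr}}$ for every $r$. Then $y_{ijr}\,o_{L+1}\ge0.95$ on every input. The output is continuous in the first-layer activations, and there are finitely many labellings. A single finite $R$ therefore gives $y_{ijr}\,o_{L+1}\ge0.9$ for all of them. This proves Claim 6(i). ∎
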